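# Spurious Maxima of the Empirical Likelihood in ROC Analysis with an Imperfect Reference Standard under the Box–Cox Density Ratio Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Box–Cox density ratio model allows receiver operating characteristic (ROC) curves to be estimated from two nominal groups with known contamination. Its empirical likelihood is maximized by an expectation-maximization (EM) algorithm for which only monotonicity has been proved. For a correctly specified model, we determine when the population likelihood equations have a unique solution for every continuous baseline distribution satisfying a moment condition. When the transformation parameter is estimated, this holds if and only if one group is uncontaminated or the true transformation is logarithmic. When it is fixed at its true value, this holds if and only if one group is uncontaminated. In every other case, we construct a smooth baseline for which, with probability tending to one, a spurious local maximum attracts the algorithm from a fixed open set of initial values. This maximum reports a Youden's index close to one, while the true index can be arbitrarily small. Finally, suppose that one group is uncontaminated and that the transformation parameter is searched over a compact interval around its true value, on which the moment condition holds. We show that the algorithm, started from the null model, then converges to the global maximizer with probability tending to one.

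## 1 Introduction

ROC analysis compares the distributions $F_0$ and $F_1$ of a biomarker $T>0$ in the healthy ($D=0$) and diseased ($D=1$) populations. Two standard summaries are the area under the curve, $\mathrm{AUC}=\int F_0\,dF_1$, and Youden's index, $J=\sup_t\{F_0(t)-F_1(t)\}$. Often $D$ is unavailable, and subjects are grouped by an imperfect reference standard $R$. If $T$ and $R$ are independent given $D$, the two nominal groups have distributions
$$
F_0^*=\pi_0F_0+(1-\pi_0)F_1,\qquad F_1^*=(1-\pi_1)F_0+\pi_1F_1, \tag{1}
$$
where $\pi_r=\Pr(D=r\mid R=r)$.

Taking $\pi_0$ and $\pi_1$ as known, Chang et al. (2026) introduced the Box–Cox density ratio model (BC-DRM)
$$
dF_1=e^{g}\,dF_0,\qquad g(t)=\alpha+\beta B_\kappa(t),\qquad B_\kappa(t)=(t^\kappa-1)/\kappa, \tag{2}
$$
with $B_0(t)=\log t$ and $F_0$ unspecified. They proved asymptotic normality of the ROC summaries based on the maximum empirical likelihood estimator (MELE). Their EM algorithm is shown never to decrease the empirical likelihood (EL). As this does not ensure that the MELE is reached, they use several initial values. Zhang et al. (2026) give the same guarantee and advice for a related label-noise model. We ask how far this guarantee can be improved.

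Earlier work suggests that spurious maxima should disappear from bounded parameter sets as the sample grows. For logistic regression with known label-flip rates and a linear predictor, Song et al. (2020, Proposition 6) showed that the conditional likelihood has a single stationary point in a fixed ball with high probability; see also Mei et al. (2018). For an exponential tilt mixture with an unknown mixing proportion, Zhang and Tan (2019, Propositions 1 and 2) showed that the profile EL has the same local maximizers as a conditional likelihood, and that its population version is globally maximized at the truth. With known proportions, however, the two likelihoods lead to different estimators (Zou et al., 2002; Tan, 2009). We show that they can also have different local maxima at the population level.

For Gaussian mixtures, Jin et al. (2016) constructed spurious population maxima, and Xu et al. (2018) showed that estimating a known parameter can remove spurious EM fixed points. Both phenomena occur in the BC-DRM, and the cases in which they occur can be listed completely. Write $\kappa_0$ for the true value of $\kappa$.

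**Table 1.** Is the truth the only population stationary point for every baseline?

| | $\pi_0=1$ or $\pi_1=1$ | $\pi_0,\pi_1<1$ and $\kappa_0=0$ | $\pi_0,\pi_1<1$ and $\kappa_0\ne0$ |
|---|---|---|---|
| $\kappa$ estimated | Yes | Yes | No |
| $\kappa$ fixed at $\kappa_0$ | Yes | No | No |

We make three contributions.

(i) We prove the positive entries of Table 1 for all continuous baselines satisfying a moment condition. We also show that a spurious stationary point always has an incorrect Lagrange multiplier.

(ii) For each negative entry, we construct a smooth baseline under which EM is inconsistent from a fixed open set of initial values. Its limit can describe an almost useless biomarker as almost perfect.

(iii) When one group is uncontaminated, we strengthen monotonicity to convergence to the MELE from an explicit initial value, with $\kappa$ searched over a compact interval. This covers the design of the malaria study in Chang et al. (2026), where $\pi_0=1$.

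Section 2 sets up the likelihood equations. Section 3 gives the classification, and Section 4 gives the convergence result. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Problem setup and estimation

### 2.1 Problem setup

We observe independent samples of sizes $n_0$ and $n_1$ from $F_0^*$ and $F_1^*$. Pool them as $(T_i,R_i)$, $i=1,\ldots,n$, with empirical measure $P_n$. Let $\theta=(\alpha,\beta,\kappa)^\top$, and write $\theta_0$ and $g_0$ for the true values. We use the following assumptions.

A1. Models (1) and (2) hold with $\beta_0>0$. The proportions $\pi_0,\pi_1$ are known, and $\pi_0+\pi_1>1$.

A2. $n_r/n\to\rho_r\in(0,1)$ for $r=0,1$.

A3. $F_0$ is continuous. With $G=\rho_0F_0^*+\rho_1F_1^*$, the interior $\Gamma$ of $\{\gamma:\int t^\gamma dG<\infty\}$ contains $0$ and $2\kappa_0$.

The lognormal, Weibull and gamma scenarios of Chang et al. (2026) satisfy A3. Let $P$ be the limit of $P_n$, and put
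$$
q_0=1-\pi_0,\qquad q_1=\pi_1,\qquad \lambda_0=\rho_0q_0+\rho_1q_1 .
$$
Then $q_0<q_1$, and $\lambda_0$ is the disease prevalence in the pooled sample.

### 2.2 Empirical likelihood and its stationary points

The log-EL is
$$
\ell(\theta,p)=\sum_{i=1}^n\log p_i+\sum_{i=1}^n\log\{1-q_{R_i}+q_{R_i}e^{g(T_i)}\}.
$$
A pair $(\theta,p)$ is feasible if $p_i>0$ and $\sum_ip_i=\sum_ip_ie^{g(T_i)}=1$. Define
$$
w_r=\frac{q_re^g}{1-q_r+q_re^g},\qquad s=\frac{\lambda e^g}{1-\lambda+\lambda e^g},\qquad \dot g=(1,B_\kappa,\beta\dot B_\kappa)^\top,
$$
where $\dot B_\kappa=\partial B_\kappa/\partial\kappa$. By the method of Lagrange multipliers, every local maximizer satisfies
$$
p_i=\frac{1}{n\{1-\lambda+\lambda e^{g(T_i)}\}} \tag{3}
$$
and
$$
P_ns=\lambda,\qquad P_n\{(w_R-s)\dot g\}=0. \tag{4}
$$
In particular, the multiplier is $\lambda=P_nw_R\in(0,1)$.

We call a solution of (4) a *sample stationary point*. A *population stationary point* solves (4) with $P$ in place of $P_n$ and with $\kappa\in\Gamma$. It is *spurious* if $\theta\ne\theta_0$. When $\kappa$ is fixed at $\kappa_0$, the last coordinate of $\dot g$ is omitted.

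### 2.3 EM algorithm

The E-step of Chang et al. (2026) computes $w_{R_i}(T_i)$ at the current $\theta$. The M-step maximizes
$$
H(\xi)=P_n\{w_Rf-\log(1+e^f)\},\qquad f=\alpha^*+\beta B_\kappa, \tag{5}
$$
over $\xi=(\alpha^*,\beta,\kappa)^\top$. It then sets $\lambda=P_nw_R$ and $\alpha=\alpha^*-\operatorname{logit}\lambda$, and updates $p$ by (3).

We take the M-step to be exact, with $\kappa$ searched over a compact interval $K$. The choice $K=\{\kappa_0\}$ gives the ordinary density ratio model. A maximizer of (5) exists once the ranges of the two samples overlap.

The update maximizes $Q=\sum_iw_{R_i}g(T_i)+\sum_i\log p_i$ over the feasible pairs with $\kappa\in K$. Indeed, by the arithmetic–geometric mean inequality, every feasible pair satisfies
$$
\sum_i\log p_i\le-n\log n-\sum_i\log\{1-\lambda+\lambda e^{g(T_i)}\}\qquad(0<\lambda<1), \tag{6}
$$
with equality under (3). Hence each iteration increases $\ell$ by at least the increase in $Q$ (Dempster et al., 1977).

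## 3 Uniqueness and spurious maxima

### 3.1 Uniqueness of the stationary point

**Theorem 1.** *Suppose that A1–A3 hold.*

*(i) If $\pi_0=1$ or $\pi_1=1$, then $\theta_0$ is the only population stationary point, whether $\kappa$ is estimated or fixed at $\kappa_0$.*

*(ii) If $\kappa$ is estimated and $\kappa_0=0$, then $\theta_0$ is the only population stationary point.*

*(iii) Every spurious population stationary point has $\lambda\neq\lambda_0$. If $\kappa$ is estimated, it has $\kappa_0(\lambda-\lambda_0)>0$.*

The proof also shows that $\theta_0$ is the only solution of $P\{(w_R-s)\dot g\}=0$ when $\lambda$ is held at $\lambda_0$. These are the score equations of the conditional, or partial, likelihood of Zou et al. (2002). Spurious solutions are therefore created by the multiplier that arises from profiling out $F_0$.

### 3.2 Spurious maxima

Model (2) with $\beta_0>0$ and a continuous $F_0$ requires $g_0$ to take both signs. The next theorem needs no other restriction on $(\alpha_0,\beta_0)$.

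**Theorem 2.** *Suppose that $\pi_0<1$, $\pi_1<1$, $\pi_0+\pi_1>1$, and A2 holds. Fix $\theta_0$ such that $\beta_0>0$ and $g_0$ takes both signs. Suppose that either*

*(a) $\kappa_0\ne0$ and $\kappa_0$ is an interior point of $K$, or*

*(b) $K=\{\kappa_0\}$.*

*For every $\epsilon\in(0,1)$, there is a baseline $F_0$, with a smooth positive density on a compact interval, for which A1 and A3 hold and there is a spurious population stationary point $\theta_*$. This point has a nonrandom neighborhood $\mathcal N$ such that, with probability tending to one:*

*(i) the EM algorithm converges to the same limit $\widetilde\theta$ from every initial value in $\mathcal N$;*

*(ii) this limit maximizes the log-EL among feasible pairs with $\theta\in\mathcal N$;*

*(iii) the resulting estimates of $J$ and AUC both exceed $1-\epsilon$.*

*Moreover, $\widetilde\theta\to\theta_*$ in probability. The true index satisfies $J_0\le1-\exp(-|\alpha_0-\beta_0/\kappa_0|)$ in case (a), and $J_0<\epsilon$ in case (b).*

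In case (a), $\mathcal N$ is open in $\mathbb R^3$, so the local maximum is not caused by the restriction to $K$. The bound on $J_0$ can be made arbitrarily small by the choice of $\alpha_0$.

The mechanism is a feedback through $\lambda$. Overestimating the prevalence raises the smallest value that the fitted $\Pr(R=1\mid T)$ can take. A cluster of low biomarker values lying just above this floor then requires a very steep fit. The steep fit declares a distant upper cluster diseased with near certainty. That cluster has almost no influence on the score, but its mass keeps the estimated prevalence high.

For example, let $\pi_0=\pi_1=0.9$ and $\rho_0=\rho_1$. One limiting form of the construction has two clusters, with masses $3/14$ and $11/14$, on which $\Pr(R=1\mid T)$ equals $2/5$ and $29/55$. Here $J_0=3/28$, whereas the index at the spurious maximum tends to one.

Theorems 1 and 2 together establish Table 1. In particular, if $\kappa_0=0$ and both groups are contaminated, fixing $\kappa$ at its true value can create a spurious maximum that cannot occur when $\kappa$ is estimated.

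## 4 Convergence of the EM algorithm

The *null initial value* is $\alpha=\beta=0$ and $p_i=1/n$. It has $\ell=-n\log n$.

**Theorem 3.** *Suppose that A1–A3 hold and that $\kappa$ is estimated. The MELE $\widehat\theta$ exists and is unique with probability tending to one, and it is consistent. Let $\mathcal C\subset\mathbb R^2\times\Gamma$ be compact, with $\theta_0$ in its interior. There is a constant $\epsilon>0$ such that the following hold with probability tending to one.*

*(i) $\widehat\theta$ is the only sample stationary point in $\mathcal C$ with $|\lambda-\lambda_0|\le\epsilon$.*

*(ii) If $\pi_0=1$, $\pi_1=1$ or $\kappa_0=0$, then $\widehat\theta$ is the only sample stationary point in $\mathcal C$.*

*(iii) Suppose that $\pi_0=1$ or $\pi_1=1$, and that $K\subset\Gamma$ contains $\kappa_0$ in its interior. Then EM converges to $\widehat\theta$ from every feasible initial value with $\kappa\in K$ and $\ell\ge-n\log n$. This includes the null initial value.*

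Part (i) gives a diagnostic for the general case: the average E-step weight at convergence should be close to $(n_0q_0+n_1q_1)/n$. Part (iii) shows that one run suffices, asymptotically, when a group is uncontaminated. By Theorem 2, no guarantee covering all initial values is possible in the negative cases of Table 1.

## 5 Discussion

We have classified the designs and transformations for which the BC-DRM likelihood equations are free of spurious population solutions for every baseline.

The results have several limitations. The baselines in Theorem 2 are concentrated near two clusters, and we do not claim that spurious maxima occur for Weibull or gamma baselines. We also do not know whether the null initial value can be trapped when both groups are contaminated.

Theorem 1(ii) concerns stationary points, so it does not cover a run that stops at an endpoint of $K$. Theorem 3(i) and (ii) concern fixed compact sets and do not exclude sample maxima whose parameters diverge with $n$.

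## Supplementary Material

We use the reflection $(T,D,R)\mapsto(1/T,1-D,1-R)$ throughout. It exchanges $\pi_0$ and $\pi_1$, maps $(\alpha,\beta,\kappa,\lambda)$ to $(-\alpha,\beta,-\kappa,1-\lambda)$, and preserves the likelihood, the algorithm, $J$ and AUC.

### S1 Proof of Theorem 1

Regard functions of $t$ as functions of $x=\log t$. Since $B_\kappa'=e^{\kappa x}$ and $\dot B_\kappa'=xe^{\kappa x}$,
$$
d^2\dot B_\kappa/dB_\kappa^2=e^{-\kappa x}>0. \tag{S1}
$$
Let $\mathcal V_2=\operatorname{span}\{1,B_\kappa\}$ and $\mathcal V_3=\operatorname{span}\{1,B_\kappa,\dot B_\kappa\}$. By (S1), a nonzero member of $\mathcal V_d$ has at most $d-1$ zeros, so these are Chebyshev systems (Karlin and Studden, 1966). Thus $\mathcal V_d$ interpolates arbitrary values at $d$ points. Moreover, a nonzero signed measure with at most $d+1$ atoms that annihilates $\mathcal V_d$ has exactly $d+1$ atoms, with alternating signs.

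Call $\theta$ *weakly stationary* if it satisfies the population equations (4) with the last one replaced by
$$
(\kappa_0-\kappa)\,P\{(w_R-s)\beta\dot B_\kappa\}\le0. \tag{S2}
$$
Stationary points of both kinds are weakly stationary, and the reflection preserves this notion. Theorem 1 follows from the next result.

**Proposition S1.** *If $\theta\neq\theta_0$ is weakly stationary, then $\lambda\ne\lambda_0$ and $0<q_0<q_1<1$. If $\theta$ is stationary with $\kappa$ estimated, then also $\kappa_0(\lambda-\lambda_0)>0$.*

*Proof.* By reflection, assume that $\delta=\lambda-\lambda_0\ge0$.

**Step 1: the residual.** Put $A_0=\rho_0(\lambda-q_0)$ and $A_1=\rho_1(q_1-\lambda)$, so that $A_0-A_1=\delta$. Define
$$
V=1-e^{g_0-g},\qquad \Omega=A_1w_1-A_0w_0,\qquad d\nu=(s/\lambda)\,dF_0 .
$$
We have
$$
w_r-s=\frac{(q_r-\lambda)s}{\lambda(1-q_r+q_re^g)},\qquad \frac{1-q_r+q_re^{g_0}}{1-q_r+q_re^g}=1-w_rV>0.
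$$
It follows that $P\{(w_R-s)v\}=-\int Ev\,d\nu$, where
$$
E=A_0(1-w_0V)-A_1(1-w_1V)=\delta+V\Omega. \tag{S3}
$$
Thus $\int Ev\,d\nu=0$ for all $v\in\mathcal V_2$. Taking $v=1$ shows that $A_0,A_1>0$.

**Step 2: the sign of $E$.** The function $E$ has the sign of $A_0\varrho(g)-A_1\varrho(g_0)$, where
$$
\varrho(y)=\frac{1-q_1+q_1e^y}{1-q_0+q_0e^y}
$$
is strictly increasing. If $\beta\le0$, this difference is strictly decreasing in $x$. Some $v\in\mathcal V_2$ then has $Ev>0$ except at one point, which is impossible. Hence $\beta>0$.

After clearing denominators, $E$ has the sign of
$$
\delta(1-q_0)(1-q_1)+\delta q_0q_1e^{g+g_0}+c_1e^g-c_0e^{g_0}, \tag{S4}
$$
where
$$
c_0=A_1q_1(1-q_0)-A_0q_0(1-q_1),\qquad c_1=A_0q_1(1-q_0)-A_1q_0(1-q_1)>0.
$$
We have $c_0>0$, since otherwise $E>0$ everywhere. Put $k_1=\delta(1-q_0)(1-q_1)/c_0$ and $k_2=\delta q_0q_1/c_1$. Then $E$ has the sign of
$$
\Delta=g-\phi(g_0),\qquad \phi(y)=\log\frac{c_0(e^y-k_1)}{c_1(1+k_2e^y)},
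$$
with $\phi=-\infty$ for $e^y\le k_1$. Writing $u_1=k_1/(e^y-k_1)$ and $u_2=k_2e^y/(1+k_2e^y)$, we obtain
$$
\phi'=1+u_1-u_2>0,\quad (\log\phi')'=-(u_1+u_2),\quad (\log\phi')''=u_1(1+u_1)-u_2(1-u_2). \tag{S5}
$$
So $\phi$ is concave, and $-\log\phi'$ is nondecreasing and concave on $\{\phi'\ge1\}$.

Suppose that $\kappa>\kappa_0$. Then $g$ is a strictly convex function of $g_0$, and so is $\Delta$ where it is finite. Orthogonality to $\mathcal V_2$ forces $E$ to change sign twice, so its signs are $+,-,+$. Subtract from $\dot B_\kappa$ its interpolant in $\mathcal V_2$ at the two zeros. By (S1), the difference has the same signs as $E$. Hence $\int E\dot B_\kappa\,d\nu>0$, contrary to (S2). Therefore $\kappa\le\kappa_0$.

If $\delta=0$, reflection gives $\kappa\geq\kappa_0$ as well. Then $E$ has the sign of $g-g_0\in\mathcal V_2$, so $g=g_0$. The equation $Ps=\lambda$ has not been used so far, which proves the remark after Theorem 1.

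From now on, $\delta>0$ and $\kappa\le\kappa_0$. Then $g-g_0$ and $V$ are concave functions of $g$.

**Step 3: the constraint.** Let $N$, $N_0$ and $N_1$ be the $F_0$-integrals of $1$, $e^{g_0}$ and $e^g$, each divided by $1-\lambda+\lambda e^g$. Clearly $(1-\lambda)N+\lambda N_1=1$. Since $dG=(1-\lambda_0+\lambda_0e^{g_0})dF_0$, the equation $Ps=\lambda$ gives $(1-\lambda_0)N+\lambda_0N_0=1$.

Also $N_0<N$, because $g$ and $g_0$ are strictly increasing and $\int e^{g_0}dF_0=1$. Therefore
$$
\int V\,d\nu=N_1-N_0=\frac{\delta}{\lambda}(N-N_0)>0. \tag{S6}
$$

**Step 4: reduction to finitely many points.** Let $\mathcal D=\{y:\delta q_0q_1e^y<c_0\}$, which is a lower half-line or all of $\mathbb R$. For $g\in\mathcal D$,
$$
W(g):=\frac1\Omega=\frac{(1-q_0+q_0e^g)(1-q_1+q_1e^g)}{e^g(c_0-\delta q_0q_1e^g)}=\sum_{j\ge-1}\omega_je^{jg},\qquad\omega_j\ge0. \tag{S7}
$$
Thus $W$ is positive and convex, and $\omega_{-1}=0$ if $q_1=1$. By (S4) and (S3), $E\le0$ implies $g\in\mathcal D$ and $V<0$.

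Suppose that $E\,d\nu$ annihilates $\mathcal V_d$, where $d=2$ or $3$. We use the theorem of Richter (1957): given $k$ integrable functions, some positive measure with at most $k$ atoms gives each of them the same integral. Apply it to $V$ and to $E$ times a basis of $\mathcal V_d$. Discard any atoms at which $E=0$, which preserves the inequality in (S6).

We obtain points $x_1<\cdots<x_{d+1}$ at which $E$ alternates in sign, and masses $\nu_j>0$ such that
$$
\sum_j\nu_jV(x_j)>0,\qquad \sum_j\nu_jE(x_j)v(x_j)=0\quad(v\in\mathcal V_d).
$$
Consequently,
$$
\text{no } v\in\mathcal V_d \text{ satisfies } Ev\ge V \text{ at all of } x_1,\ldots,x_{d+1}. \tag{S8}
$$

We claim that $g(x_{d+1})\notin\mathcal D$. Otherwise $U=V/\delta$ is concave and $W$ is convex on $[g(x_1),g(x_{d+1})]$. Some affine function $v$ of $g$ then lies between $U$ and $W$ at every point of this interval. If $U\le W$ throughout, take a separating line. If not, take the chord of $W$ over the interval $\{U\ge W\}$. Now
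$$
Ev-V=\frac\delta W\{v(U+W)-UW\}.
$$
The expression in braces is affine in $v$, and it equals $U^2$ at $v=U$ and $W^2$ at $v=W$. It is therefore nonnegative, contrary to (S8). This proves the claim.

It follows that $q_0>0$, that $E(x_{d+1})>0>E(x_d)$, and that $g(x_j)\in\mathcal D$ for $j\le d$. Let $v\in\mathcal V_d$ interpolate $W(g)$ at $x_1,\ldots,x_d$. At these points, $Ev=V+\delta W>V$. So (S8) gives
$$
v(x_{d+1})<0\qquad\text{or}\qquad V(x_{d+1})>0. \tag{S9}
$$

**Step 5: $q_1=1$ is impossible.** Take $d=2$. If $q_1=1$, then $W$ is nondecreasing, so $v(x_3)>0$. By (S9), $V(x_3)>0>V(x_2)$. Concavity then shows that $g-g_0$ is increasing on $(-\infty,x_2]$.

Since $k_1=0$, we have $\phi'\le1$, so $\Delta$ is increasing there too. This contradicts $E(x_1)>0>E(x_2)$. Hence $0<q_0<q_1<1$.

**Step 6: $\kappa_0\le0$ is impossible when $\kappa$ is estimated.** Take $d=3$, so that the signs of $E$ are $-,+,-,+$. Suppose that $\kappa_0\le0$, and hence $\kappa\le0$. We rule out both alternatives in (S9).

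Write $W=W_++\omega_{-1}e^{-g}$, where $W_+$ is nonnegative, nondecreasing and convex. Let $v_+,v_-\in\mathcal V_3$ interpolate $W_+$ and $e^{-g}$ at $x_1,x_2,x_3$. As a function of $g$, each member of $\mathcal V_3$ has second derivative $ce^{-\kappa x}$ for some constant $c$. Thus $v_+$ is convex and $v_+(x_3)\ge v_+(x_2)\geq0$, which gives $v_+(x_4)\ge0$.

The second derivative of $e^{-g}-v_-$ with respect to $g$ is $e^{-\kappa x}(e^{-g+\kappa x}-c)$, and the last factor is strictly decreasing. By Rolle's theorem, the first derivative vanishes at two points of $(x_1,x_3)$, and the second derivative vanishes between them. The first derivative is therefore negative beyond $x_3$, so $v_-(x_4)>e^{-g(x_4)}>0$. Hence $v(x_4)\ge0$.

It remains to exclude $V(x_4)>0$. In that case, let $x_*\in(x_3,x_4)$ be the zero of $g-g_0$. By concavity, $g'>g_0'$ on $(-\infty,x_*]$. Since $E(x_*)=\delta>0$, the signs of $\Delta$ at $x_1,x_2,x_3,x_*$ are $-,+,-,+$. So $\Delta'$ has signs $+,-,+$ at some points $y_1<y_2<y_3$ of $(x_1,x_*)$. The same is true of
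$$
L=\log(g'/g_0')-\log\phi'(g_0).
$$

Because $L(y_2)<0$, we have $\phi'\{g_0(y_2)\}>1$. If $\phi'(g_0)$ reaches one before $y_3$, replace $y_3$ by that point, where $L$ is also positive. Now $\phi'(g_0)\ge1$ on $[y_1,y_3]$.

The first term of $L$ is affine in $x$. The second is concave by (S5), since $g_0$ is concave in $x$ when $\kappa_0\le0$. A concave function cannot have signs $+,-,+$. This contradiction completes the proof. ∎

### S2 Local behavior of the algorithm

The EM map is defined for any law $P$ of $(T,R)$. After one M-step, its state is $\xi$, with
$$
s=e^f/(1+e^f),\qquad \lambda=\lambda(\xi)=Ps,\qquad g=f-\operatorname{logit}\lambda .
$$
Let $S(\xi,\lambda)=P\{(w_R-s)\dot f\}$, where dots denote derivatives with respect to $\xi$. Define the usual information matrices
$$
I_c=P\{s(1-s)\dot f\dot f^\top-(w_R-s)\ddot f\},\qquad I_m=P\{w_R(1-w_R)\dot f\dot f^\top\},
$$
and $I_o=I_c-I_m=-\partial S/\partial\xi$.

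With $e_1$ the first coordinate vector, $\nabla\lambda(\xi)=I_ce_1$. The derivative of $\xi\mapsto\theta$ is therefore
$$
\Pi=\mathrm{Id}-\frac{e_1e_1^\top I_c}{\lambda(1-\lambda)} .
$$
Suppose that $I_o$ is positive definite, and use the inner product defined by $I_c$. Then $I_c^{-1}I_m$ is self-adjoint, with eigenvalues in $[0,1)$. The matrix $\Pi$ is also self-adjoint, with eigenvalues $1$ and $1-P\{s(1-s)\}/\{\lambda(1-\lambda)\}\in[0,1]$. Hence
$$
\|I_c^{-1}I_m\Pi\|<1. \tag{S10}
$$

**Lemma S1.** *Let $0<q_0<q_1<1$, and let $P$ be a law on $\mathcal T\times\{0,1\}$, where $\mathcal T\subset(0,\infty)$ is a compact interval and $T$ is not constant. Let $\bar\xi$ be a stationary point at which $I_o$ is positive definite, with $\kappa$ in the interior of $K$ unless $K$ is a point. Suppose that $\bar\xi$ is the unique solution of its own M-step.*

*Then the corresponding $\bar\theta$ has a neighborhood $\mathcal N$ with the following property. For every law $P'$ on $\mathcal T\times\{0,1\}$ sufficiently close to $P$ in the weak topology, EM converges from all of $\mathcal N$ to one stationary point in $\mathcal N$. This point depends continuously on $P'$.*

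*Proof.* On compact parameter sets, the M-step objective and its derivatives are jointly continuous in the law, the current state and the argument. Near $\bar\xi$, the weights are bounded away from zero and one. Thus $-H\ge cP'|f|$ for some $c>0$, and maximizers remain bounded.

By uniqueness, the maximizers tend to $\bar\xi$ as the law and the current state tend to $P$ and $\bar\xi$. The Hessian there is $-I_c$. The implicit function theorem gives a continuously differentiable EM map, whose derivative at $(P,\bar\xi)$ is $I_c^{-1}I_m\Pi$.

By (S10), this map is a contraction of a small fixed ball into itself, for all $P'$ near $P$. Its fixed point is continuous in $P'$. Any initial $\theta$ sufficiently close to $\bar\theta$ enters this ball in one step. ∎

### S3 Proof of Theorem 2

By reflection, assume that $\kappa_0\ge0$. For $q_0<\lambda<q_1$, put
$$
a(\lambda)=\frac{(\lambda-q_0)(1-q_1)}{(q_1-q_0)(1-\lambda)},\qquad b(\lambda)=\frac{(\lambda-q_0)q_1}{(q_1-q_0)\lambda},\qquad m=a+(b-a)s.
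$$
Then $0<a<b<1$, and $a$ increases from $0$ to $1$ with $a'>0$. At $(\theta_0,\lambda_0)$, denote $a,b,s,m$ by $a_0,b_0,s_0,m_0$. We have $m_0(t)=P(R=1\mid T=t)$.

Since $w_1=bs/m$ and $w_0=(1-b)s/(1-m)$, the conditional mean $\bar w=m_0w_1+(1-m_0)w_0$ satisfies
$$
\bar w-s=\frac{(b-a)s(1-s)}{m(1-m)}(m_0-m). \tag{S11}
$$
Any law $G$ with $\int m_0\,dG=\rho_1$ is the pooled law of a BC-DRM with parameter $\theta_0$. To see this, take $dF_0=(1-s_0)\,dG/(1-\lambda_0)$. It therefore suffices to construct $G$.

**Step 1: two clusters.** In case (a), let $t_-=0$, interpreting functions there as limits. In case (b), choose $t_-$ with $\log(1-\epsilon)<g_0(t_-)<0$. In both cases $m_-=m_0(t_-)\in(a_0,\rho_1)$. Define $\lambda_*\in(\lambda_0,q_1)$ by $a(\lambda_*)=m_-$.

Since $m_-<\rho_1$ and
$$
(1-\lambda_*)m_-+\lambda_*b_0>(1-\lambda_0)a_0+\lambda_0b_0=\rho_1,
$$
and since $m_0(t)\to b_0$ as $t\to\infty$, there is $t_+>t_-$ with $(1-\lambda_*)m_-+\lambda_*m_0(t_+)=\rho_1$. From now on, $a$, $b$ and $a'$ are evaluated at $\lambda_*$.

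For small $h>0$, let $z=\{B_{\kappa_0}(t)-B_{\kappa_0}(t_-)\}/h$. For bounded $z$,
$$
m_0=m_-+C_1hz+O(h^2),\qquad C_1>0.
$$
Write the fitted function as $f=\log h+\psi$, where $\psi=\zeta_1+\zeta_2z^{\zeta_3}$. In case (a), $z$ is proportional to $t^{\kappa_0}$, so this is a smooth reparametrization with $\kappa=\zeta_3\kappa_0$. In case (b), fix $\zeta_3=1$. In the rest of this section, dots denote derivatives with respect to $\zeta$.

Let $d=3$ in case (a) and $d=2$ in case (b). Let $G_L$ be uniform on $z_j=j\varsigma$, $j=1,\ldots,d$, for a fixed $\varsigma>0$. Choose $\zeta_*$ so that the corresponding function $\psi_*$ satisfies
$$
(b-a)e^{\psi_*(z_j)}=C_1(1+z_j),\qquad j=1,\ldots,d. \tag{S12}
$$
In case (a), the exponent $\zeta_3$ must solve
$$
\frac{3^{\zeta_3}-2^{\zeta_3}}{2^{\zeta_3}-1}=\frac{\log(1+3\varsigma)-\log(1+2\varsigma)}{\log(1+2\varsigma)-\log(1+\varsigma)}.
$$
The left side is continuous and strictly increasing, and it equals one at $\zeta_3=1$. The right side tends to one as $\varsigma\to0$. For small $\varsigma$, the solution is thus positive and gives $\kappa$ in the interior of $K$. In both cases $\zeta_{*2}>0$, and the vectors $\dot\psi_*(z_j)$ are linearly independent.

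Set
$$
C_2=\frac{C_1}{a'}+(1-\lambda_*)\int e^{\psi_*}dG_L,\qquad \mu_h=\lambda_*-C_2h.
$$
Let $G_h$ give mass $1-\mu_h$ to $G_L$ and mass $\mu_h$ to a point $t_h$. Choose $t_h\to t_+$ so that $\int m_0\,dG_h=\rho_1$.

**Step 2: a stationary point.** At $t_h$, the coordinate $z$ has order $1/h$. For $\zeta$ near $\zeta_*$, it follows that $f(t_h)\ge ch^{-c}$ for some $c>0$. The derivatives of $f(t_h)$ grow at most polynomially in $1/h$. Hence the contributions of this atom to $P(1-s)$, to $S$, and to their derivatives are smaller than every power of $h$.

At the other atoms, $s=he^\psi+O(h^2)$. Write $\lambda=\lambda_*+hl$, and let $C_3=(1-\lambda_*)(b-a)/\{a(1-a)\}$. By (S11), as $h\to0$,
$$
h^{-2}S\longrightarrow C_3\int e^\psi\{C_1z-a'l-(b-a)e^\psi\}\dot\psi\,dG_L, \tag{S13}
$$
$$
h^{-1}(Ps-\lambda_*)\longrightarrow l(\zeta):=-C_2+(1-\lambda_*)\int e^\psi dG_L .
$$
Both limits hold together with first derivatives, uniformly for $\zeta$ near $\zeta_*$ and bounded $l$.

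We have $l(\zeta_*)=-C_1/a'$. By (S12), the expression in braces in (S13) vanishes at every atom when $\zeta=\zeta_*$ and $l=l(\zeta_*)$. After substituting $l=l(\zeta)$, the Jacobian of the limit at $\zeta_*$ is
$$
-C_3\left\{(b-a)\int e^{2\psi_*}\dot\psi_*\dot\psi_*^\top dG_L+a'(1-\lambda_*)\,uu^\top\right\},\qquad u=\int e^{\psi_*}\dot\psi_*\,dG_L .
$$
This matrix is negative definite. By the inverse function theorem, there is an exact stationary point $\zeta_h\to\zeta_*$, and its multiplier tends to $\lambda_*\ne\lambda_0$.

Differentiating (S13) with $l$ fixed gives
$$
h^{-2}I_o\longrightarrow C_3(b-a)\int e^{2\psi_*}\dot\psi_*\dot\psi_*^\top dG_L .
$$
So $I_o$ is positive definite for small $h$. This property does not depend on the parametrization, because $S$ is a gradient for fixed $\lambda$ and vanishes at $\zeta_h$.

**Step 3: the M-step.** Compute the weights at $\zeta_h$. Up to a constant, the M-step objective at a candidate with fitted probabilities $\check s$ is $-\int\mathrm{KL}(\bar w\,\|\,\check s)\,dG_h$, where KL is the Bernoulli divergence. By (S11),
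$$
\int\mathrm{KL}(\bar w\,\|\,s)\,dG_h\le\int\frac{(\bar w-s)^2}{s(1-s)}\,dG_h=O(h^3).
$$
Any maximizer therefore has $(\sqrt{\bar w}-\sqrt{\check s})^2=O(h^3)$ at $z_1,\ldots,z_d$. So $\check s(z_j)/h\to e^{\psi_*(z_j)}$. These $d$ values determine the parameter continuously, as in Step 1, so every maximizer tends to $\zeta_*$.

Near $\zeta_*$, the Hessian of $h^{-1}H$ converges uniformly to
$$
-(1-\lambda_*)\int\{e^\psi\dot\psi\dot\psi^\top-(e^{\psi_*}-e^\psi)\ddot\psi\}\,dG_L .
$$
This is negative definite on a fixed ball around $\zeta_*$. Hence $\zeta_h$ is the unique maximizer for small $h$.

**Step 4: smoothing and sampling.** For increasing $f$, the fitted Youden's index satisfies
$$
1-J=P\min\left\{\frac{1-s}{1-\lambda},\frac s\lambda\right\}.
$$
This is $O(h)$ at $\zeta_h$. Also $\mathrm{AUC}\ge F_0(t)\{1-F_1(t)\}\ge F_0(t)-F_1(t)$ for every $t$, so $\mathrm{AUC}\ge J$. Fix $h$ so small that Steps 2 and 3 apply, $1-J<\epsilon/2$, and $\lambda\neq\lambda_0$.

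Choose a compact interval $\mathcal T\subset(t_-,\infty)$ containing the atoms in its interior. Since $m_0-\rho_1$ takes both signs on $\mathcal T$, the law $G_h$ is a weak limit of laws with smooth positive densities on $\mathcal T$ that satisfy $\int m_0\,dG=\rho_1$. Take $G$ to be a sufficiently close one.

Apply Lemma S1 first to the resulting population law, which gives $\theta_*$, and then to its empirical measure. This proves (i), (iii), and $\widetilde\theta\to\theta_*$. The point $\theta_*$ is spurious because its multiplier differs from $\lambda_0$.

EM carries every feasible pair with $\theta\in\mathcal N$ to the same limit without decreasing $\ell$, which proves (ii). Finally,
$$
J_0=\int(1-e^{g_0})_+\,dF_0\le1-e^{g_0(t_-)},
$$
and $g_0(0)=\alpha_0-\beta_0/\kappa_0$ in case (a). ∎

### S4 Proof of Theorem 3

We work on the probability-one event on which the laws of large numbers used below hold.

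**The MELE.** Let
$$
\Lambda_g(t,r)=\log\frac{1-q_r+q_re^{g(t)}}{1-\lambda_0+\lambda_0e^{g(t)}},
$$
extended by continuity to $g=\pm\infty$. As in Zhang and Tan (2019), inequality (6) with $\lambda=\lambda_0$ gives
$$
n^{-1}\ell(\theta,p)+\log n\le P_n\Lambda_g. \tag{S14}
$$

By Helly's theorem, any sequence $g_n$ in the model has a subsequence converging pointwise to a monotone, extended-valued function $g_\infty$. The functions $\Lambda_{g_n}$ are uniformly bounded above and monotone in $t$. Truncating them from below and using the Glivenko–Cantelli theorem gives
$$
\limsup P_n\Lambda_{g_n}\le P\Lambda_{g_\infty}. \tag{S15}
$$
The difference $P\Lambda_{g_0}-P\Lambda_{g_\infty}$ is an average Kullback–Leibler divergence between conditional laws of $R$ given $T$. It is positive unless $g_\infty=g_0$ almost everywhere.

At $\theta_0$, the equation $P_n\{(e^{g_0}-1)/(1-\lambda+\lambda e^{g_0})\}=0$ is monotone in $\lambda$ and has a root tending to $\lambda_0$. Through (3), this root gives a feasible pair for which the left side of (S14) tends to $P\Lambda_{g_0}$.

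By (S14) and (S15), all feasible pairs with at least this likelihood have $\theta\to\theta_0$, since three values of $g$ determine $\theta$ continuously. For large $n$, these pairs form a compact set. Hence a maximizer exists, is consistent, and is stationary.

At $\theta_0$, we have $\bar w=s$, so $I_o=P\{\operatorname{var}(w_R\mid T)\dot g\dot g^\top\}$ is positive definite. By (S10), the derivative $I_m\Pi-I_c$ of $\xi\mapsto S\{\xi,\lambda(\xi)\}$ is invertible. Under A3, the sample derivative converges uniformly near the truth. So a fixed neighborhood of $\theta_0$ contains only one population stationary point and, for large $n$, only one sample stationary point. The latter is $\widehat\theta$.

**Parts (i) and (ii).** The equations (4) converge uniformly on $\mathcal C$. Limits of sample stationary points in $\mathcal C$ are therefore population stationary points. The spurious ones form a compact set, on which $|\lambda-\lambda_0|$ is bounded away from zero by Theorem 1(iii). This proves (i). Under the conditions of (ii), that set is empty.

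**Part (iii).** By reflection, take $q_0=0$. By monotonicity and (S14), all iterates satisfy $P_n\Lambda_g\ge0$. We first show that, for large $n$, this confines them to a fixed compact subset of $\mathbb R^2\times K$.

Otherwise, along a subsequence, $g_\infty$ is infinite except at one point at most. If $g_\infty=+\infty$ on a set of positive probability, then $P\Lambda_{g_\infty}=-\infty$. If not, strict Jensen's inequality gives
$$
P\Lambda_{g_\infty}=\rho_0\log\frac1{1-\lambda_0}+\rho_1\log\frac{1-q_1}{1-\lambda_0}<0 .
$$
Both cases contradict (S15).

For fixed data, the masses $p_i$ are then bounded away from zero, and the increments of $\ell$ tend to zero. As in Wu (1983), continuity implies that every limit point maximizes its own function $Q$. It therefore satisfies the sample equations for weak stationarity, including (S2), because $\kappa_0\in K$.

By Proposition S1, $\theta_0$ is the only weakly stationary population point. Uniform convergence shows that, for large $n$, all these limit points lie in an arbitrarily small neighborhood of $\theta_0$. There $\kappa$ is interior to $K$, so they are sample stationary points and equal $\widehat\theta$. The iterates therefore converge to $\widehat\theta$. ∎

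## References

Chang, Y., Liu, S., Tian, Q., and Li, P. (2026). Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box–Cox density ratio model. arXiv:2609.09401.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B* 39, 1–38.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Advances in Neural Information Processing Systems* 29.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2747–2774.

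Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3, 147–162.

Song, H., Dai, R., Raskutti, G., and Barber, R. F. (2020). Convex and non-convex approaches for statistical inference with class-conditional noisy labels. *Journal of Machine Learning Research* 21.

Tan, Z. (2009). A note on profile likelihood for exponential tilt mixture models. *Biometrika* 96, 229–236.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics* 11, 95–103.

Xu, J., Hsu, D., and Maleki, A. (2018). Benefits of over-parameterization with EM. *Advances in Neural Information Processing Systems* 31.

Zhang, Q., Tian, Q., and Li, P. (2026). Neyman–Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

Zhang, X. and Tan, Z. (2019). Semi-supervised logistic learning based on exponential tilt mixture models. arXiv:1906.07882.

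Zou, F., Fine, J. P., and Yandell, B. S. (2002). On empirical likelihood for a semiparametric mixture model. *Biometrika* 89, 61–75.
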